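# A Short Proof of Stability for the Stochastic Partial Update LMS Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stochastic Partial Update LMS (SPU-LMS) algorithm of Godavarti and Hero adapts a randomly chosen subset of the filter coefficients at each iteration. Their main stability theorem concerns inputs obtained by stable linear filtering of a $\phi$-mixing sequence that obeys an exponential moment bound. It says that SPU-LMS is $L_p$-exponentially stable for small step sizes exactly when the input correlation matrices are persistently exciting. Their proof refers to the analysis of LMS by Guo, Ljung and Wang. In this paper we give a short, self-contained proof based on one clipping estimate and one variance calculation. The deterministic part of the input must be bounded. This condition is missing from the original statement, and we show that it is necessary. We also give a brief proof, with an explicit rate, of the companion theorem for bounded, persistently exciting deterministic inputs.

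**Keywords:** partial update LMS, exponential stability, persistence of excitation, products of random matrices, $\phi$-mixing.

## 1 Introduction

Partial updating lowers the cost of an LMS filter by changing only some of its coefficients at each iteration. A fixed update schedule can make the filter diverge on inputs for which full LMS converges. In [4], Godavarti and Hero proposed drawing the schedule at random, and gave two theorems showing that the resulting algorithm needs no more excitation than LMS.

Theorem 1 of [4] treats deterministic signals. It is proved there by bounding Gramians of matrix products in two arguments by contradiction, following Solo and Kong [8]. Theorem 2 of [4], which we regard as the main result, gives a necessary and sufficient condition for mixing signals. These signals may be unbounded and nonstationary, and may depend on the whole past and future of the driving noise. No mixing rate is assumed. For the proof, [4] asks the reader to modify the argument of Guo, Ljung and Wang [6, pp. 766–769].

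In [6], which builds on [5], the stability of a random recursion is first shown to be equivalent to that of its average. The equivalence requires exponential moment bounds on the random matrices and on their centred block sums, and these are then verified for the signal model.¹ Later stability proofs address other settings. In [3], unbounded matrices driven by a Markov chain are handled with a drift condition, Rosenthal inequalities and supermartingales. In [2] the matrices are bounded, and in [7] the regressors are normalized. We know of no proof of Theorem 2 other than the one indicated in [4].

The proof given here clips the random matrices once, before any product is formed. Mixing is then applied only to bounded variables, for which a variance estimate is enough. The part removed by clipping costs a single scalar factor.

The paper makes the following contributions:

- We prove the sufficiency half of Theorem 2 from two short lemmas, for every $p\ge1$, and obtain an explicit range of decay exponents.
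- We prove the necessity half from a telescoping identity. This argument also shows that the deterministic part of the input has to be bounded.
- We prove Theorem 1 over its full step-size range by applying a classical LMS estimate to each realization of the update schedule.

Section 2 describes the algorithm and states the deterministic result. Section 3 states the result for mixing signals. Section 4 compares the proofs with earlier ones and gives two examples, and Section 5 concludes. The appendices contain the complete proofs, which use no result from the cited papers.

¹ The descriptions of [1], [5], [6] and [9] in this paper are from memory, apart from what [4] reports about [6].

## 2 The Stochastic PU LMS Algorithm

Let $X_k\in\mathbb C^N$ be the input, $d_k$ the desired response and $W_k$ the weight vector. The $N$ coefficients are split into $P$ groups of equal size. At time $k$ one group is drawn uniformly at random, and the mask $I_k$ is the diagonal projection onto its coordinates. The update is

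$$W_{k+1}=W_k+\mu e_k^*I_kX_k,\qquad e_k=d_k-W_k^HX_k. \tag{1}$$

The masks are i.i.d. and independent of the input. Beyond this, we use only

$$I_k=I_k^H=I_k^2,\qquad E[I_k]=\tfrac1P I. \tag{2}$$

When $d_k=W_{opt}^HX_k$, the weight error $V_k=W_k-W_{opt}$ satisfies $e_k=-V_k^HX_k$ and

$$V_{k+1}=(I-\mu F_k)V_k,\qquad F_k=I_kX_kX_k^H. \tag{3}$$

We write $\Phi(t,k)=(I-\mu F_t)\cdots(I-\mu F_{k+1})$, with $\Phi(k,k)=I$.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|Y\|_p=(E\|Y\|^p)^{1/p}$. The Frobenius norm used in [4] differs from the spectral norm by a factor of at most $\sqrt N$.

### 2.1 Analysis: Deterministic Signals

Here the input and $V_0$ are deterministic, so expectations are over the masks alone. As usual for persistence of excitation, the constants do not depend on the time index.

**Theorem 1** *Let $\|X_k\|^2\le B$ for all $k$, and let $0<\mu<2/B$. Suppose that there are an integer $K\ge0$ and a constant $\alpha_1>0$ with*

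$$\sum_{j=k}^{k+K}X_jX_j^H\ge\alpha_1I\qquad\text{for all }k\ge0. \tag{4}$$

*Then the solution of (3) satisfies*

$$\|EV_k\|^2\le E\|V_k\|^2\le\left(1-\frac{\mu(2-\mu B)\alpha_1}{P(1+\mu BK)^2}\right)^{\lfloor k/(K+1)\rfloor}\|V_0\|^2. \tag{5}$$

The proof is in Appendix A. Inequality (5) contains both conclusions of [4, Theorem 1].

## 3 Analysis of SPU-LMS: Mixing Signals

A sequence of random vectors $\{\epsilon_j\}_{j\in\mathbb Z}$ is $\phi$-mixing if there are numbers $\phi(r)\to0$ such that

$$|\Pr(\mathcal B\mid\mathcal A)-\Pr(\mathcal B)|\le\phi(r)$$

for every $k$, every $\mathcal A\in\sigma(\epsilon_j:j\le k)$ of positive probability, and every $\mathcal B\in\sigma(\epsilon_j:j\ge k+r)$.

For $k\ge1$, the input is modelled as

$$X_k=\sum_{j=-\infty}^{\infty}A(k,j)\epsilon_{k-j}+\psi_k,\qquad \sum_{j=-\infty}^{\infty}\sup_k\|A(k,j)\|<\infty, \tag{6}$$

where the matrices $A(k,j)$ and the vectors $\psi_k$ are deterministic. All quantities may be complex.

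**Theorem 2** *Let $X_k$ be given by (6), with $\{\epsilon_j\}$ $\phi$-mixing. Suppose that there are positive constants $\beta,M_0,K_0$ such that*

$$E\exp\Big(\beta\sum_{j\in J}\|\epsilon_j\|^2\Big)\le M_0e^{K_0|J|} \tag{7}$$

*for every finite nonempty $J\subset\mathbb Z$. Then for each $p\ge1$ the following are equivalent.*

*(a) There exist $\mu^*>0$, $M>0$ and $\alpha\in(0,1)$ such that*

$$\|\Phi(t,k)\|_p\le M(1-\mu\alpha)^{t-k}\qquad\text{for all }\mu\in(0,\mu^*],\ t\ge k\ge0. \tag{8}$$

*(b) The sequence $\{\psi_k\}$ is bounded, and there exist an integer $h>0$ and a constant $\delta>0$ such that*

$$\sum_{j=k+1}^{k+h}E[X_jX_j^H]\ge\delta I\qquad\text{for all }k\ge0. \tag{9}$$

*Moreover, under (b), for every $0<\alpha<\delta/(Ph)$ there is a $\mu^*>0$ for which (8) holds with $M=2$.*

Sufficiency of (b) is proved in Appendix B, and necessity in Appendix C.

For bounded $\{\psi_k\}$, the equivalence is exactly [4, Theorem 2]. The statement in [4] does not mention boundedness. No valid case is lost by adding it, because (a) fails whenever $\{\psi_k\}$ is unbounded. The choice $P=1$ gives the corresponding theorem for LMS.

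## 4 Discussion and Examples

Several ingredients of Appendix B come from earlier work. Expanding the product to first order over blocks of fixed length is standard [3, 5, 6]. The use of (7) to control large noise values, and of Hölder's inequality across the filter taps, should be credited to [6].

The simplification lies in splitting $F_j=G_j+D_j$ at the outset, where $G_j$ is bounded and depends on finitely many noise samples. Over one block, every sample path then satisfies

$$\Big\|\prod_j(I-\mu F_j)\Big\|\le\Big(\Big\|I-\mu\sum_jG_j\Big\|+O(\mu^2)\Big)\exp\Big(2\mu\sum_j\|D_j\|\Big),$$

with a deterministic $O(\mu^2)$ term. This removes several tasks:

- The higher-order terms of the product need no moment estimates of their own.
- The first factor is within $O(\mu)$ of 1, so its conditional mean controls any fixed power of it. Exponential moments of centred block sums are not needed.
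- The variance estimate holds conditionally on the past, so consecutive blocks need not be separated.
- Neither direction of the proof passes through a comparison theorem for the averaged recursion.

In Appendix A, the energy inequality (10) is the one used in [4, Appendix D], and we rederive it. The comparison (11) is the classical device by which excitation is carried through the feedback loop of LMS [1, 9]. It holds for every sequence of masks, and so it replaces both Gramian lemmas of [4].

**Example 1:** Let $N=P=1$ and $X_k=\psi_k=k$. Condition (9) holds, but $|\Phi(k,k-1)|=|1-\mu k^2|$ is unbounded for every $\mu>0$. Thus (9) alone does not imply (8).

**Example 2:** Let the $X_k$ be i.i.d. zero-mean Gaussian vectors with covariance $(\delta/h)I$. The hypotheses of Theorem 2 and condition (9) hold, and

$$E\,\Phi(t,k)=\Big(1-\frac{\mu\delta}{Ph}\Big)^{t-k}I.$$

Since $\|\Phi(t,k)\|_p\ge\|E\,\Phi(t,k)\|$, the threshold $\delta/(Ph)$ in Theorem 2 cannot be raised in general.

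## 5 Conclusion

We have given direct proofs of the stability theorems of [4] for deterministic and mixing signals, with the necessary boundedness of $\psi_k$ made explicit. The proofs use only independence of the masks and the identities (2). They therefore also cover the variant suggested at the end of [4], in which the updated coefficients are drawn uniformly from all subsets of size $N/P$.

## APPENDICES

## A Proof of Theorem 1

By (1) and (2),

$$\|V_{j+1}\|^2=\|V_j\|^2+2\mu\,\mathrm{Re}\big(e_j^*V_j^HI_jX_j\big)+\mu^2|e_j|^2X_j^HI_jX_j.$$

The mask $I_j$ is independent of $V_j$, and $V_j^HX_j=-e_j$. Hence

$$E\|V_{j+1}\|^2\le E\|V_j\|^2-\frac{\mu(2-\mu B)}{P}E|e_j|^2. \tag{10}$$

For any choice of masks, $\|V_{i+1}-V_i\|\le\mu\sqrt B\,|e_i|$. So for $k\le j\le k+K$,

$$|X_j^HV_k|\le|e_j|+\mu B\sum_{i=k}^{j-1}|e_i|.$$

As a vector indexed by $j$, the last sum is a sum of $K$ truncated shifts of $(|e_k|,\dots,|e_{k+K}|)$. Condition (4) and the triangle inequality therefore give

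$$\alpha_1\|V_k\|^2\le\sum_{j=k}^{k+K}|X_j^HV_k|^2\le(1+\mu BK)^2\sum_{j=k}^{k+K}|e_j|^2. \tag{11}$$

Sum (10) over $k\le j\le k+K$ and insert the expectation of (11). This shows that $E\|V_k\|^2$ contracts by the factor in (5) every $K+1$ steps. By (10) it never increases. The first inequality in (5) is Jensen's. □

## B Proof of Sufficiency in Theorem 2

Assume (b). The claim depends only on the joint law of the input and the masks, so we may take the masks independent of $\{\epsilon_j\}$.

We first normalize the model. Append the coordinate 1 to each $\epsilon_j$, the column $\psi_k$ to $A(k,0)$, and a zero column to every other $A(k,j)$. Since $\{\psi_k\}$ is bounded, this reduces (6) to the case $\psi_k=0$. Next rescale $\epsilon$ and $A$ so that the numbers $a_j=\sup_k\|A(k,j)\|$ sum to 1. These changes preserve $\phi$-mixing, and they preserve (7) with new constants. Absorbing $M_0$ into the exponential, we have for some $\beta,C>0$

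$$E\exp\Big(\beta\sum_{j\in J}\|\epsilon_j\|^2\Big)\le C^{|J|}\qquad\text{for every finite }J. \tag{12}$$

In particular, the series in (6) converges absolutely almost surely.

**Lemma 1** *For every $\eta>0$ there are an integer $m\ge1$ and a decomposition $F_k=G_k+D_k$ with the following properties. The matrix $G_k$ is a function of $I_k,\epsilon_{k-m},\dots,\epsilon_{k+m}$, and $\|G_k\|\le m$. For every finite set $J$ of times and every $0<\lambda\le\beta$,*

$$E\exp\Big(\lambda\sum_{k\in J}\|D_k\|\Big)\le e^{\lambda\eta|J|}. \tag{13}$$

*In particular, $E\|D_k\|\le\eta$.*

*Proof:* Write $x_+=\max(x,0)$. For $c\ge0$ we have $e^{\beta(x-c)_+}\le1+e^{-\beta c}e^{\beta x}$. Multiply these bounds over $J$, expand the product, and apply (12) to each subset of $J$. This gives

$$E\exp\Big(\beta\sum_{k\in J}(\|\epsilon_k\|^2-c)_+\Big)\le(1+Ce^{-\beta c})^{|J|}\le\exp\big(|J|Ce^{-\beta c}\big). \tag{14}$$

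Now $F_k=\sum_{i,j}T_{kij}$, where

$$T_{kij}=I_kA(k,i)\epsilon_{k-i}\epsilon_{k-j}^HA(k,j)^H,\qquad \|T_{kij}\|\le a_ia_j\frac{\|\epsilon_{k-i}\|^2+\|\epsilon_{k-j}\|^2}{2}.$$

To clip a matrix $T$ at level $r\ge0$ means to replace it by $rT/\|T\|$ when $\|T\|>r$. The part removed has norm $(\|T\|-r)_+$.

Put $c_{ij}=m$ if $|i|,|j|\le m$, and $c_{ij}=0$ otherwise. Let $G_k$ be the sum of the $T_{kij}$, each clipped at level $a_ia_jc_{ij}$. Then $G_k$ has the required dependence and norm. By convexity of $x\mapsto x_+$ and symmetry in $i$ and $j$,

$$\|D_k\|\le\sum_{i,j}a_ia_j\big(\|\epsilon_{k-i}\|^2-c_{ij}\big)_+.$$

Hölder's inequality gives $E\prod Y_{ij}^{w_{ij}}\le\prod(EY_{ij})^{w_{ij}}$ for variables $Y_{ij}\ge1$ and nonnegative weights of sum at most 1. The countable case follows from the finite one by monotone convergence. Apply it with

$$w_{ij}=\frac\lambda\beta a_ia_j,\qquad Y_{ij}=\exp\Big(\beta\sum_{k\in J}(\|\epsilon_{k-i}\|^2-c_{ij})_+\Big).$$

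By (14),

$$E\exp\Big(\lambda\sum_{k\in J}\|D_k\|\Big)\le\exp\Big(\lambda|J|\,\frac C\beta\sum_{i,j}a_ia_je^{-\beta c_{ij}}\Big).$$

The last sum tends to 0 as $m\to\infty$, by dominated convergence. So (13) holds for large $m$. The bound on $E\|D_k\|$ follows by Jensen's inequality. □

With $\eta$, $m$ and $G_k$ as in Lemma 1, set

$$Z_k=G_k-EG_k,\qquad \mathcal F_k=\sigma(I_j:j\le k;\ \epsilon_j:j\le k+m).$$

Then $Z_k$ is $\mathcal F_k$-measurable and $\|Z_k\|\le2m$.

**Lemma 2** *There is an $L_0$ such that, for all $L\ge L_0$ and all $k\ge0$,*

$$E\Big[\Big\|\sum_{j=k+1}^{k+L}Z_j\Big\|\;\Big|\;\mathcal F_k\Big]\le\eta L\qquad\text{a.s.}$$

*Proof:* We use a standard consequence of $\phi$-mixing. If $Y$ is a zero-mean matrix function of $\{\epsilon_j:j\ge n+r\}$ with $\|Y\|\le b$, then

$$\big\|E[Y\mid\epsilon_j,\ j\le n]\big\|\le2b\,\phi(r)\qquad\text{a.s.}$$

Indeed, for unit vectors $v,w$, the definition of $\phi$ bounds the mean of $\mathrm{Re}(v^HYw)$ by $2b\phi(r)$ given any past event of positive probability. The same bound therefore holds a.s. for its conditional expectation. Now let $v,w$ range over a countable dense set.

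Let $r>2m$. In $E[Z_{i+r}\mid\mathcal F_i]$, independence lets us average out $I_{i+r}$ and drop the earlier masks from the conditioning. The remaining noise samples are separated by a gap of $r-2m$. Thus

$$\|E[Z_{i+r}\mid\mathcal F_i]\|\le\rho(r),$$

where $\rho(r)=4m\phi(r-2m)$ for $r>2m$. For $0\le r\le2m$ the same bound holds with $\rho(r)=2m$.

For $k<i\le j$, conditioning first on $\mathcal F_i$ gives $|E[\mathrm{tr}(Z_i^HZ_j)\mid\mathcal F_k]|\le2mN\rho(j-i)$. Since $\|Y\|^2\le\mathrm{tr}(Y^HY)$,

$$E\Big[\Big\|\sum_{j=k+1}^{k+L}Z_j\Big\|^2\;\Big|\;\mathcal F_k\Big]\le4mNL\sum_{r=0}^{L-1}\rho(r).$$

The right side is $o(L^2)$ because $\rho(r)\to0$. The Cauchy–Schwarz inequality finishes the proof. □

*Proof that (b) implies (a):* Let $\gamma=\delta/(Ph)$, fix $0<\alpha<\gamma$, and put $\eta=(\gamma-\alpha)/6$. Take $m$ from Lemma 1, and then take $L\ge L_0$ to be a multiple of $h$. Below, $\mu$ is small in terms of $p,\beta,\gamma,\alpha,m,L$ only. In particular, $s=\mu mL\le1/4$.

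*Step 1: one block, pathwise.* In Steps 1 and 2, sums and products run over $k<j\le k+L$. Define

$$q_k=\Big\|I-\mu\sum G_j\Big\|+s^2,\qquad u_k=\mu\sum\|D_j\|.$$

Multiply out $\prod(I-\mu G_j-\mu D_j)$. The terms other than $I-\mu\sum G_j$ have total norm at most

$$\prod(1+\mu m+\mu\|D_j\|)-1-s\le e^{s+u_k}-1-s\le s^2+e^s(e^{u_k}-1).$$

Since $e^s\le2(1-s)\le2q_k$, we obtain

$$\|\Phi(k+L,k)\|\le q_k(2e^{u_k}-1)\le q_ke^{2u_k}. \tag{15}$$

*Step 2: one block, on average.* By (2), the matrix

$$R=\sum EF_j=\frac1P\sum E[X_jX_j^H]$$

is Hermitian. By (9) and Lemma 1, its eigenvalues lie in $[\gamma L,(m+\eta)L]$. Hence $\|I-\mu R\|\le1-\mu\gamma L$ for small $\mu$. Because $\sum G_j=R-\sum ED_j+\sum Z_j$, the two lemmas give

$$E[q_k\mid\mathcal F_k]\le1-\mu L(\gamma-2\eta)+s^2.$$

Also $|q_k-1|\le2s\le1/2$. Taylor's formula then gives $q_k^{2p}\le1+2p(q_k-1)+C_ps^2$, where $C_p$ depends only on $p$. As $s^2=O(\mu^2)$, for small $\mu$ we get

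$$E[q_k^{2p}\mid\mathcal F_k]\le e^{-2p\mu L(\gamma-3\eta)}. \tag{16}$$

*Step 3: all blocks.* Let $n=\lfloor(t-k)/L\rfloor$. Apply (15) to the $n$ complete blocks. Fewer than $L$ factors remain, and each has norm at most $e^{\mu m+\mu\|D_j\|}$. Therefore

$$\|\Phi(t,k)\|\le e^s\Big(\prod_{i=0}^{n-1}q_{k+iL}\Big)\exp\Big(2\mu\sum_{j=k+1}^t\|D_j\|\Big).$$

Each $q_j$ is $\mathcal F_{j+L}$-measurable. By (16) and successive conditioning, the product has $L_{2p}$-norm at most $e^{-\mu nL(\gamma-3\eta)}$. By (13) with $\lambda=4p\mu\le\beta$, the last factor has $L_{2p}$-norm at most $e^{2\mu\eta(t-k)}$. The Cauchy–Schwarz inequality and $nL\ge t-k-L$ now yield

$$\|\Phi(t,k)\|_p\le e^{s+\mu\gamma L}\,e^{-\mu(\gamma-5\eta)(t-k)}.$$

Finally, $\gamma-5\eta=\alpha+\eta$. For small $\mu$ we have $e^{s+\mu\gamma L}\le2$ and $e^{-\mu(\alpha+\eta)}\le1-\mu\alpha$. This proves (8) with $M=2$. Choosing $\alpha<\min(1,\gamma)$ gives (a). □

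## C Proof of Necessity in Theorem 2

Assume (a), and fix $0<\mu<\min(1,\mu^*)$. The case $t=k+1$ of (8) gives $\mu E\|F_j\|\le M+1$. Since $\|F_j\|=\|I_jX_j\|\,\|X_j\|\ge X_j^HI_jX_j$, it follows from (2) that

$$\sup_{j\ge1}E\|X_j\|^2\le P(M+1)/\mu. \tag{17}$$

By (6) and (7), the sequence $X_j-\psi_j$ is also bounded in $L_2$. Hence $\{\psi_j\}$ is bounded.

Choose $h\ge1$ with $\theta=M(1-\mu\alpha)^h<1$, so that $E\|\Phi(k+h,k)\|\le\theta$ for all $k$. For a unit vector $v$, telescoping gives

$$v-\Phi(k+h,k)v=\mu\sum_{j=k+1}^{k+h}\Phi(k+h,j)\,I_jX_j\,(X_j^Hv).$$

Put $S=\sum\|X_j\|^2$ and $Q=\sum|X_j^Hv|^2$, with both sums over the same window. Then $\|\Phi(k+h,j)\|\le e^{\mu S}$, and so

$$\|\Phi(k+h,k)\|\ge1-\min\big(1,\ \mu e^{\mu S}\sqrt{SQ}\big). \tag{18}$$

Suppose that, for this $h$, (9) fails for every $\delta>0$. Then $EQ\to0$ along some sequence of pairs $(k,v)$. By (17), $S$ is bounded in probability along this sequence. The minimum in (18) therefore tends to 0 in probability and, being bounded, in mean. Taking expectations in (18) gives $\theta\ge1$, a contradiction. So (9) holds. □

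## References

[1] B. D. O. Anderson and C. R. Johnson, Jr., "Exponential convergence of adaptive identification and control algorithms," *Automatica*, vol. 18, no. 1, 1982.

[2] A. Durmus, E. Moulines, A. Naumov, and S. Samsonov, "Finite-time high-probability bounds for Polyak-Ruppert averaged iterates of linear stochastic approximation," arXiv:2207.04475, 2022.

[3] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, and H.-T. Wai, "On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning," *Conference on Learning Theory*, 2021, arXiv:2102.00185.

[4] M. Godavarti and A. O. Hero-III, "Stochastic partial update LMS algorithm," manuscript submitted to *IEEE Trans. Signal Processing*, October 2001.

[5] L. Guo and L. Ljung, "Exponential stability of general tracking algorithms," *IEEE Trans. Automatic Control*, vol. 40, no. 8, 1995.

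[6] L. Guo, L. Ljung, and G. J. Wang, "Necessary and sufficient conditions for stability of LMS," *IEEE Trans. Automatic Control*, vol. 42, no. 6, 1997.

[7] Y. Jin, X. Zheng, and L. Guo, "Momentum LMS theory beyond stationarity: Stability, tracking, and regret," arXiv:2602.11995, 2026.

[8] V. Solo and X. Kong, *Adaptive Signal Processing Algorithms: Stability and Performance*, Prentice-Hall, 1995.

[9] M. M. Sondhi and D. Mitra, "New results on the performance of a well-known class of adaptive filters," *Proceedings of the IEEE*, vol. 64, no. 11, 1976.
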